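# Identifiability of Moving Aggregate Copula-Based Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian MA(1) process has two moving average representations. Among linear models with independent innovations of finite variance, it is the only such process. We prove the counterpart of this theorem for moving aggregate (MAG) models, in which the observation is an unknown monotone function of two consecutive innovations. Every such model can be inverted from its past or from its future, and a process has at most two representations. For smooth models we determine all processes that have two. Besides the Gaussian one, they form four parametric families and one family indexed by an arbitrary decreasing function. Among stochastically increasing copulas with smooth positive density, only the Gaussian copula is ambiguous. No invertibility or parametric form is assumed. We also characterize time reversibility and identify the invertible MAGMAR(1,1) model nonparametrically.

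*Keywords:* Copula-based time series, Identifiability, Invertibility, Non-linear moving average, Time reversibility

## 1. Introduction

Copula-based time series models separate serial dependence from the stationary distribution (Darsow et al., 1992; Chen and Fan, 2006). To go beyond finite Markov order, Joe (2014, Sect. 3.14) and Pappert (2024) use a copula version of the moving average. Its simplest form is the MAG(1) process

$$V_t=h^{-1}(w_t,w_{t-1}),\qquad w_t\overset{iid}{\sim}U(0,1),$$

where $h^{-1}$ is the conditional quantile function of a copula. Passing $V_t$ through a copula autoregression gives the MAGMAR model.

The copula of a Markov model is the law of two observed variables. The MAG-copula is the law of $(V_t,w_{t-1})$, and $w_{t-1}$ is not observed. It is therefore unclear whether the data determine the copula. Pappert (2024) assumes both a contraction and uniqueness of the limiting optimum in order to prove consistency. Pappert and Joe (2026) show that the Gaussian MAG(1) process has two representations, and they examine identifiability further by simulation. The general question is which MAG(1) processes have more than one representation.

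We answer it for all smooth models that are monotone in the lagged innovation.

- Every monotone MAG(1) model is invertible in at least one direction of time, and a process has at most two representations (Proposition 1).
- Our main result lists all smooth models with two representations (Proposition 2). The linear theory suggests that only the Gaussian model should appear. In fact there are five further families.
- None of the further families gives two stochastically increasing copulas with positive density. Hence the Clayton, Gumbel, Joe and positive Frank copulas can be told apart from each other and from every other smooth copula of this kind, at all parameter values (Proposition 3).

We also determine all time-reversible smooth MAG(1) processes, identify the three components of an invertible MAGMAR(1,1) model, and obtain a consistent estimator that does not need invertibility.

Sect. 2 introduces the models and reviews related work. Sect. 3 states the results, Sect. 4 gives examples, and Sect. 5 concludes. The proofs are in the appendices.

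## 2. Moving Aggregate Models

### 2.1. MAG maps and copulas

Write $I=(0,1)$.

**Definition 1 (MAG map).** A *MAG map* is a continuous function $f:I^2\to\mathbb R$ that is strictly increasing in its second argument and strictly monotone in its first. It generates the process $V_t=f(w_{t-1},w_t)$. The map is

- *positive* or *negative* if it increases or decreases, respectively, in its first argument;
- *smooth* if it is $C^\infty$ and neither partial derivative vanishes anywhere;
- of *full support* if the interval $f(x,I)$ does not depend on $x$.

Two maps are *equivalent* if their processes have the same law.

If $V_t$ is uniform, we call $f$ a *copula map*. Then $f(x,x')=h^{-1}(x',x)$ for the copula of $(V_t,w_{t-1})$, and the map and the copula determine each other. Any MAG map becomes a copula map when composed with the distribution function of $V_t$.

The Gaussian copula with $\rho\ne0$ gives a smooth map of full support. So does every Archimedean copula whose generator $\psi$ is the Laplace transform of a non-degenerate positive variable. Indeed, $h(v,x)=\psi'(\psi^{-1}v+\psi^{-1}x)/\psi'(\psi^{-1}x)$ and $(\log(-\psi'))''>0$. These Archimedean maps are positive, as are those of their survival copulas. They include the Clayton, Gumbel, Joe and positive Frank families.

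It is convenient to allow other innovation laws. A *scheme* is an expression $T(\xi_{t-1},\xi_t)$, where $T$ is continuous and strictly monotone in each argument, and the $\xi_t$ are i.i.d. with a positive density on an interval. Writing $\xi_t$ as the quantile transform of $w_t$ or of $1-w_t$ turns a scheme into exactly one MAG map. The *reversal* $f^*$ is the map of the scheme $f(w_t,w_{t-1})$. It generates the law of $(V_{-t})$, and $f^{**}=f$.

**Definition 2 (Invertibility).** A MAG map is *forward invertible* if $w_0$ is almost surely a measurable function of $(V_t)_{t\le0}$. It is *backward invertible* if $w_0$ is almost surely a measurable function of $(V_t)_{t\ge1}$.

### 2.2. Review of identification results

For non-Gaussian linear processes, uniqueness of the representation is due to Findley (1986) and Cheng (1992). Weiss (1975) characterizes time reversibility. These results compare linear representations only. Douc, Roueff and Sim (2021) characterize identifiability of observation-driven models under an invertibility condition. Invertibility of non-linear models is studied by Chan and Tong (2010) and Sorokin (2011), among others.

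### 2.3. Review of independence-preserving transformations

Our proof leads to a pair $(\xi,\eta)$ such that $\eta-r(\xi)$ is independent of $\xi$ and $\xi-\tilde r(\eta)$ is independent of $\eta$. Zhang and Hyvärinen (2009) study such pairs in causal discovery, assuming a smooth noise density that is positive on the whole line. Koudou and Vallois (2012) classify a class of such pairs on the half-line, again assuming smooth densities. We borrow from this literature the device of taking a mixed derivative of the log-density.

The parametric bivariate laws that arise are known from the independence properties of Matsumoto and Yor (2001), Koudou and Vallois (2012) and Hamza and Vallois (2016). Sasada and Uozumi (2024) connect these properties with Yang–Baxter maps, and Gyotoku (2026) with web geometry. One-dependent fields with inverse Gaussian structure appear in Sabot, Tarrès and Zeng (2017).

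We do not claim these individual identities as new. The new result is that equality in law of two arbitrary smooth MAG(1) processes forces this structure. The additive form, the existence of the density and the shape of its support are all derived.

## 3. Identification

### 3.1. Invertibility

The first result needs no smoothness and no Lyapunov condition.

**Proposition 1.**

i) Every MAG map is forward invertible or backward invertible.

ii) Two equivalent MAG maps that are both forward invertible, or both backward invertible, are equal.

Hence a process has at most two MAG maps. If it has two, one is only forward invertible and the other is only backward invertible.

*Proof.* See Appendix B.1.

### 3.2. Classification of equivalent models

**Proposition 2 (Classification).** Let $f\neq g$ be equivalent smooth MAG maps, with $f$ the forward invertible one. Then $f$ is the map of a scheme $\phi(T(\xi_{t-1},\xi_t))$, where $\phi$ is smooth and strictly monotone, and $T$ and the law of $\xi_t$ are given by a line of Table 1.

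- In lines N, H, K, B and G, we have $g=f^*$.
- In line E, $g$ is the map of the same expression with innovation density proportional to $|r'(\xi)|e^{-\xi-r(\xi)}$.

Conversely, each line of Table 1 and each continuous strictly monotone $\phi$ give two distinct equivalent maps in this way.

*Proof.* See Appendix B.2.

**Table 1.** The MAG(1) processes with two representations. Throughout, $\alpha,\beta>0$.

| Line | $T(\xi_{t-1},\xi_t)$ | Density of $\xi_t$, up to a constant | Conditions |
|---|---|---|---|
| N | $\xi_t+\theta\xi_{t-1}$ | $e^{-\xi^2/2}$ on $\mathbb R$ | $0<\lvert\theta\rvert<1$ |
| H | $\xi_t\dfrac{1+\xi_{t-1}}{1+\delta\xi_{t-1}}$ | $\xi^{\alpha-1}(1+\xi)^{-\beta}(1+\delta\xi)^{-\alpha}$ on $(0,\infty)$ | $\delta\ge0$, $\delta\ne1$; $\alpha<\beta$ if $\delta=0$ |
| K | $\dfrac{\xi_t}{1+\xi_{t-1}}$ | $\xi^{\alpha-1}(1+\xi)^{-\alpha}e^{-\beta\xi}$ on $(0,\infty)$ | none |
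| B | $\xi_t\dfrac{1-\xi_{t-1}}{1+\delta\xi_{t-1}}$ | $\xi^{\alpha-1}(1-\xi)^{\beta-1}(1+\delta\xi)^{-\alpha}$ on $(0,1)$ | $\delta>-1$, $\alpha<\beta$ |
| G | $\xi_t+1/\xi_{t-1}$ | $\xi^{\alpha-1}e^{-\beta(\xi+1/\xi)}$ on $(0,\infty)$ | none |
| E | $\xi_t+r(\xi_{t-1})$ | $e^{-\xi-r(\xi)}$ on the domain of $r$ | see below |

In line E, $r$ is any decreasing $C^\infty$ diffeomorphism between two open intervals that are unbounded above, subject to $\int e^{-\xi-r(\xi)}d\xi<\infty$. The letters stand for normal, hypergeometric, Kummer, beta, generalized inverse Gaussian and exponential.

For the copulas used in practice, the list reduces to its first line.

**Proposition 3.** Let $f$ be a smooth positive copula map of full support.

i) If $g\ne f$ is an equivalent smooth map of full support, then both copulas are Gaussian and their correlations satisfy $\rho_f^2+\rho_g^2=1$.

ii) If $f$ is neither Gaussian nor forward invertible, then no other smooth map is equivalent to $f$.

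*Proof.* See Appendix B.3.

For Gaussian MA(1) models, restricting to the invertible region is only a normalization. Part ii) shows that for other copulas the same restriction excludes processes.

### 3.3. Time reversibility

**Proposition 4.** The process of a smooth MAG map $f$ is time reversible if and only if one of the following holds.

i) $f=f^*$.

ii) Up to $\phi$, either $f$ or $f^*$ belongs to one of the lines N, H, K, B, G.

iii) Up to $\phi$, either $f$ or $f^*$ belongs to line E, and the graph of $r$ is symmetric about a line parallel to the diagonal.

*Proof.* See Appendix B.3.

### 3.4. The MAGMAR(1,1) model

An *adjusted MAGMAR(1,1) model* consists of copula maps $Q$ and $f$ of full support, an increasing homeomorphism $\Psi$ of $I$, and a stationary solution of

$$U_t=Q\big(U_{t-1},f(w_{t-1},w_t)\big).$$

We require $U_t$ to be a fixed measurable function of $w_t,w_{t-1},\dots$. One observes $\tilde U_t=\Psi(U_t)$. The adjustment of Pappert (2024) takes $\Psi$ to be the distribution function of $U_t$.

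**Proposition 5.** Suppose that two adjusted MAGMAR(1,1) models with forward invertible MAG maps give the same law to $(\tilde U_t)$. If this process is not i.i.d., then the models have the same $Q$, $f$ and $\Psi$.

*Proof.* See Appendix B.4.

The i.i.d. exception corresponds to a common factor in the linear ARMA(1,1) model. If $Q$ and $\Psi$ are known, then $V_t$ is observed, and Proposition 2 applies without any invertibility assumption.

### 3.5. Estimation

Let $\Theta$ be a compact metric space. Let $f_\theta$, $\theta\in\Theta$, be distinct smooth positive copula maps of full support that are pointwise continuous in $\theta$. Assume that no two of them are Gaussian with $\rho^2+\tilde\rho^2=1$.

We observe $n$ consecutive values of an unknown strictly increasing transform of the process generated by $f_{\theta_0}$. Let $F_{k,\theta}$ be the distribution function of $(V_1,\dots,V_k)$. Let $\hat F_k$ be the empirical distribution function of the blocks of $k$ consecutive normalized ranks.

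**Proposition 6.** Any minimizer of $\sum_{k\le n}2^{-k}\|\hat F_k-F_{k,\theta}\|_\infty$ converges to $\theta_0$ almost surely.

*Proof.* See Appendix B.5.

## 4. Examples

**Beta innovations.** Let $V_t=\xi_t(1-\xi_{t-1})$ with $\xi_t\sim\mathrm{Beta}(\alpha,\beta)$. With $k_0=k_{n+1}=0$,

$$\mathbb E\prod_{t=1}^nV_t^{k_t}=\prod_{t=0}^n\frac{\Gamma(\alpha+k_t)\Gamma(\beta+k_{t+1})}{B(\alpha,\beta)\,\Gamma(\alpha+\beta+k_t+k_{t+1})}.$$

The right side is symmetric in $\alpha$ and $\beta$, so exchanging the parameters does not change the process. This is line B with $\delta=0$.

**Gamma innovations.** Line E with $r(\xi)=e^{-\xi}$ says that

$$V_t=G_{t-1}-\log G_t$$

has the same law for i.i.d. $G_t\sim\mathrm{Gamma}(1,1)$ as for i.i.d. $G_t\sim\mathrm{Gamma}(2,1)$. Both maps have full support and are negative. Thus positivity cannot be dropped from Proposition 3.

## 5. Conclusion

The law of a smooth monotone MAG(1) process determines its copula, except in the cases of Table 1, where exactly two copulas are possible. Among smooth stochastically increasing copulas of full support, the Gaussian ambiguity is the only one.

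Three cases are not covered: copulas that are not monotone in the lagged innovation, such as the $t$-copula; orders $q>1$; and non-invertible MAGMAR models whose AR-copula is also unknown.

## Appendix A. Supporting Results

In this appendix, $f\ne g$ are equivalent smooth maps. We use Proposition 1, whose proof is independent of what follows. It shows that both innovation sequences are functions of $V$. Thus there are i.i.d. uniform sequences $(x_t)$ and $(y_t)$ on one probability space with

$$V_t=f(x_{t-1},x_t)=g(y_{t-1},y_t).$$

Here $x_t$ is a function of $V_{\le t}$, while $y_t$ is a function of $V_{>t}$ and not of $V_{\le t}$. Replacing $y_t$ by $1-y_t$ if necessary, we assume that $g$ increases in its *first* argument. It may then decrease in its second.

Let $m$ be the law of $(x_0,y_0)$. Let $\nu_x$ be the law of $y_0$ given $x_0=x$, and $\mu_y$ the law of $x_0$ given $y_0=y$.

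### A.1. The joint law of the two innovations

**Lemma 1.** For almost every $(x,y)\in I^2$, the laws $\mu_y$ and $\nu_x$ are atomless, and their images satisfy

$$f(x,\cdot)_\#\mu_y=g(\cdot,y)_\#\nu_x.\tag{A.1}$$

*Proof.* The pair $(x_1,y_1)$ is a function of $x_{\ge1}$, so it is independent of $x_0$. The pair $(x_0,y_0)$ is a function of $y_{\le0}$, so it is independent of $y_1$. Hence $(x_0,y_1)$ is uniform on $I^2$, and both sides of (A.1) are the law of $V_1$ given $(x_0,y_1)=(x,y)$.

Let $\pi_n$ be the law of $y_0$ given $V_{\le n}$. Since $y_0$ is a function of $x_{\ge0}$, we have $\pi_0=\nu_{x_0}$. Given $V_{\le n}$, the variables $y_0$ and $y_n$ determine each other. By stationarity, $\mathbb E\,\pi_n(\{y_0\})$ therefore does not depend on $n\ge0$.

Enumerate the atoms of $\pi_0$ by $V_{\le0}$-measurable variables $a_i$. On $\{y_0=a_i\}$, Lévy's zero–one law gives $\pi_n(\{y_0\})\to1$, because $y_0$ is a function of $V$. It follows that

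$$\mathbb E\,\pi_0(\{y_0\})\ge \mathbb P\big(\pi_0(\{y_0\})>0\big).$$

So every atom of $\pi_0$ has mass one. By (A.1) and Fubini's theorem, either almost all $\nu_x$ and $\mu_y$ are point masses, or almost all are atomless. In the first case $y_0$ would be a function of $V_{\le0}$, which is excluded. ∎

**Lemma 2.** There are an open interval $J$, an atomless law $\zeta$ on $J$, and smooth functions $Y:I\times J\to I$ and $X:J\times I\to I$ with the following properties. All first partial derivatives of $X$ and $Y$ are non-zero, and $X_s,Y_s>0$.

a) $0<\zeta((-\infty,s))<1$ for all $s\in J$. Moreover, $\nu_x=Y(x,\cdot)_\#\zeta$ and $\mu_y=X(\cdot,y)_\#\zeta$ almost everywhere.

b) For all $x,y\in I$ and all $s$ in the support $S$ of $\zeta$ in $J$,

$$f(x,X(s,y))=g(Y(x,s),y).\tag{A.2}$$

c) The maps $(x,s)\mapsto(x,Y(x,s))$ and $(s,y)\mapsto(X(s,y),y)$ are diffeomorphisms onto the same open set $\Omega$.

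d) Define $Z,Z':\Omega\to J$ by $y=Y(x,Z)$ and $x=X(Z',y)$. Then $Z(x_{t-1},y_{t-1})=Z'(x_t,y_t)$ almost surely. We denote this variable by $Z_t$.

*Proof.* Choose $y^*$ such that $\zeta:=\mu_{y^*}$ is atomless and (A.1) holds at $(x,y^*)$ for almost every $x$. Let $J$ be the interior of the convex hull of the support of $\zeta$.

For almost every $x$ and $\zeta$-almost every $s$, the value $f(x,s)$ lies in the interval $g(I,y^*)$. By monotonicity, this holds for all $(x,s)\in I\times J$. Define $Y$ by $g(Y(x,s),y^*)=f(x,s)$. Then $\nu_x=Y(x,\cdot)_\#\zeta$ almost everywhere.

Choose $x^*$ for which this identity holds and (A.1) holds for almost every $y$. The same reasoning defines $X$ by $f(x^*,X(s,y))=g(Y(x^*,s),y)$. The implicit function theorem gives the statements on derivatives. This proves a).

For almost every $(x,y)$, the two sides of (A.2) are increasing continuous functions of $s$ that send $\zeta$ to the same law. Each agrees $\zeta$-almost everywhere with the quantile function of that law composed with the distribution function of $\zeta$. Continuity gives b).

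Let $\Omega_1$ and $\Omega_2$ be the two images in c). They are open and have full $m$-measure. By monotonicity and the intermediate value theorem, all their horizontal and vertical sections are intervals.

For almost every $y$, the horizontal section of $\Omega_1$ has full $\mu_y$-measure, so it contains $X(J,y)$. Given $(x,y)\in\Omega_2$, choose two such values $y'<y<y''$ with $(x,y'),(x,y'')\in\Omega_2$. Both points lie in $\Omega_1$, and hence so does $(x,y)$. By symmetry, $\Omega_1=\Omega_2$.

Finally, $s=Z'(x_1,y_1)$ lies in $S$ almost surely. By (A.2), $g(y_0,y_1)=f(x_0,x_1)=g(Y(x_0,s),y_1)$. Hence $y_0=Y(x_0,s)$, which proves d). ∎

### A.2. A zero–one lemma

The next lemma lets us pass from local to global statements.

**Lemma 3.**

a) If $K$ is closed in $J$ and $Z^{-1}(K)=Z'^{-1}(K)$, then $K=\emptyset$ or $K=J$.

b) There is a point of $\Omega$ at which $dZ$ and $dZ'$ are linearly independent.

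*Proof.* The variable $Z_t$ is a function of $y_{\le t}$. By Kolmogorov's zero–one law, an event that belongs to $\sigma(Z_{-n})$ for every $n$, up to null sets, is trivial.

a) Suppose that $K$ is neither empty nor $J$. Its boundary $L$ in $J$ is then non-empty and totally disconnected. Since $Z$ and $Z'$ are continuous and open, $Z^{-1}(L)=Z'^{-1}(L)$. The connected components of this set are level curves of $Z$, and also level curves of $Z'$.

Thus for each $z\in L$ there is $z'\in L$ with $\{Z=z\}=\{Z'=z'\}$. This curve divides $\Omega$ into two components. If $H$ is a component of $J\setminus\{z\}$, then $Z^{-1}(H)=Z'^{-1}(H')$ for a component $H'$ of $J\setminus\{z'\}$. By Lemma 2d),

$$\{Z_{t+1}\in H\}=\{Z_t\in H'\}\quad\text{almost surely}.$$

Iterating shows that $\{Z_0\in H\}$ is trivial. This contradicts Lemma 2a).

b) Otherwise $Z$ is constant on the level curves of $Z'$. Then $Z_{t+1}$ is a function of $Z_t$, so $Z_0$ is constant. But $\zeta$ is atomless. ∎

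### A.3. Additive form and regularity

**Lemma 4.** There are smooth monotone changes of the coordinates $x$, $y$, $s$ to $\xi\in I_\xi$, $\eta\in I_\eta$, $z\in J$, and smooth functions $\phi,r,\tilde r$ with non-vanishing derivatives, such that

$$V_t=\phi\big(r(\xi_{t-1})+\xi_t\big)=\phi\big(\eta_{t-1}+\tilde r(\eta_t)\big),\qquad Z=\eta-r(\xi),\qquad Z'=\xi-\tilde r(\eta).\tag{A.3}$$

Moreover, $I_\eta=r(I_\xi)+J$ and $I_\xi=\tilde r(I_\eta)+J$. The law $\zeta$ has a smooth positive density $q$ on $J$. If $p$ and $\tilde p$ are the densities of $\xi_t$ and $\eta_t$, then the joint density of $(\xi_t,\eta_t)$ on $\Omega$ is

$$p(\xi)\,q(\eta-r(\xi))=\tilde p(\eta)\,q(\xi-\tilde r(\eta)).\tag{A.4}$$

*Proof.* The support of $m$ in $\Omega$ equals both $Z^{-1}(S)$ and $Z'^{-1}(S)$. Lemma 3a) gives $S=J$, so (A.2) holds on all of $I\times J\times I$. This is the generalized associativity equation (Aczél, 1966). We solve it directly.

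Let $\Phi(x,s,y)$ be the common value in (A.2). Then

$$\Phi_x=A\Phi_s,\qquad \Phi_y=B\Phi_s,$$

where $A=Y_x/Y_s$ depends only on $(x,s)$ and $B=X_y/X_s$ depends only on $(s,y)$. Equality of mixed derivatives gives $A(B\Phi_s)_s=B(A\Phi_s)_s$. Hence $A_s/A=B_s/B$, and this function depends only on $s$.

After an increasing change of $s$ to $z$, we therefore have $A=a'(x)$ and $B=d'(y)$ for smooth functions $a,d$. In the coordinates $(a,z,d)$ the domain is a box, so

$$\Phi=\phi(a(x)+z+d(y)),\qquad Y=c^{-1}(a(x)+z),\qquad X=b^{-1}(z+d(y))$$

for increasing diffeomorphisms $\phi,b,c$. The ranges of $X$ and $Y$ are intervals of full Lebesgue measure in $I$, so they equal $I$. Put $\xi=b(x)$, $\eta=c(y)$, $r=a\circ b^{-1}$ and $\tilde r=d\circ c^{-1}$. This gives (A.3) and the identities for $I_\xi$ and $I_\eta$.

Let $K$ be the closed set of points of $J$ near which $\zeta$ has no smooth positive density. Both $Z^{-1}(K)$ and $Z'^{-1}(K)$ are the set of points near which $m$ has no smooth positive density. So $K=\emptyset$ or $K=J$.

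Near the point given by Lemma 3b), we may use the values $(z,z')$ of $(Z,Z')$ as coordinates. On a small rectangle, the two disintegrations of $m$ give

$$\zeta(dz)\,dz'=e(z,z')\,dz\,\zeta(dz')$$

with $e$ smooth and positive. Integrating over $z'$ shows that $\zeta$ has a smooth positive density there. Hence $K=\emptyset$, and (A.4) follows. ∎

We will use two observations.

- The set $\Omega$ is open and connected. If a function of $\xi$ equals a function of $\eta$ on $\Omega$, both are constant. In particular, $q$, $r$ and $\tilde r$ determine the joint density in (A.4) up to a constant.
- We may multiply $\xi,\eta,r,\tilde r,z$ by a common non-zero constant. We may also add constants $k_1,k_2,k_3,k_4$ to $r,\xi,\eta,\tilde r$, provided $k_1+k_2=k_3+k_4$. These operations preserve the form of (A.3) and (A.4), and they realize every affine change of $z$.

### A.4. The possible densities and supports

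**Lemma 5.** Let $\ell=\log q$. On $\Omega$,

$$r'(\xi)\,\ell''(Z)=\tilde r'(\eta)\,\ell''(Z').\tag{A.5}$$

Either $\ell''\equiv0$, or $\ell''$ has no zero and $u=|\ell''|^{-1/2}$ satisfies $u''=\omega u$ for a constant $\omega$.

*Proof.* Applying $\partial_\xi\partial_\eta$ to the logarithm of (A.4) gives (A.5). By Lemma 3a), the zero set of $\ell''$ is empty or all of $J$.

Suppose it is empty. Apply $\partial_\xi\partial_\eta\log|\cdot|$ to (A.5) and divide by (A.5). This gives

$$k(Z)=k(Z'),\qquad k=\frac{(\log|\ell''|)''}{\ell''}.$$

Lemma 3a), applied to a level set of $k$, shows that $k$ is constant. Equivalently, $uu''-u'^2$ is constant. Differentiating gives $(u''/u)'=0$. ∎

**Lemma 6.** After normalization, one of the following holds.

a) $J=I_\xi=I_\eta=\mathbb R$.

b) $J=(0,\infty)$, the intervals $I_\xi$ and $I_\eta$ are unbounded above, $r:I_\xi\to I_\eta$ is a decreasing bijection, and $\tilde r=r^{-1}$.

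*Proof.* If $J=\mathbb R$, then a) follows from Lemma 4.

Let $z$ be a finite endpoint of $J$. Since $r(I_\xi)$ is open, $r(I_\xi)+z\subset r(I_\xi)+J=I_\eta$. The components of the boundary of $\Omega$ in $I_\xi\times I_\eta$ are therefore the graphs of $r+z$ over $I_\xi$, one for each finite endpoint. They are also the graphs of $\tilde r+z'$ over $I_\eta$, with $z'$ a finite endpoint. So each $r+z$ is a bijection $I_\xi\to I_\eta$ whose inverse is some $\tilde r+z'$.

Suppose that $J$ has finite length $L$. Then both intervals are invariant under a translation, so they equal $\mathbb R$. Comparing the two inverse relations gives

$$r(\xi+L')=r(\xi)+L,\qquad \tilde r(\eta+L)=\tilde r(\eta)+L'$$

with $L'=\pm L$. Translation by $(L',L)$ thus preserves $Z$ and $Z'$. By (A.4), $p(\xi+L')/p(\xi)$ is constant. This is impossible for a probability density on $\mathbb R$.

So $J$ is a half-line, which we normalize to $(0,\infty)$. Then $\tilde r=r^{-1}$, and both intervals are unbounded above by Lemma 4. The identity $\Omega=\{\eta>r(\xi)\}=\{\xi>r^{-1}(\eta)\}$ forces $r$ to be decreasing. ∎

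## Appendix B. Proofs

### B.1. Proof of Proposition 1: Invertibility

i) Let $H_v(x)$ be the solution $x'$ of $f(x,x')=v$. This is a homeomorphism between two open intervals, and its direction of monotonicity does not depend on $v$. Put $W_n=w_{2n}$. For $k<n$, let

$$G_{k,n}=H_{V_{2n}}\circ\cdots\circ H_{V_{2k+1}}.$$

This is an increasing homeomorphism between open intervals, and $G_{k,n}(W_k)=W_n$.

Let $E_\delta$ be the event that $G_{0,n}(W_0+\delta)$ is defined for all $n\geq1$ and

$$\frac1N\sum_{n=1}^N\big(G_{0,n}(W_0+\delta)-W_n\big)\to0.$$

These events increase as $\delta\downarrow0$. Their union is invariant under the shift by two, so it has probability zero or one.

Suppose that $f$ is not backward invertible. Take a copy $(w'_t)_{t\ge0}$ of $(w_t)_{t\ge0}$ that is conditionally independent of it given $V_{\ge1}$. Then $\mathbb P(w_0'>w_0)>0$. Both sequences are i.i.d. uniform and solve the same recursion. By the strong law of large numbers, $\{w_0'>w_0\}$ is almost surely contained in $\bigcup_\delta E_\delta$. Hence $\mathbb P(E_\delta)>3/4$ for all small $\delta$.

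Fix such a $\delta$ and consider the events

$$A_n=\{G_{0,n}(W_0+\delta)\text{ is defined and is less than }W_n+\delta\},$$

$$B_n=\{G_{0,n}^{-1}(W_n+\delta)\text{ is defined and is less than }W_0+\delta\}.$$

On $E_\delta$, the event $A_n$ occurs for a set of $n$ of density one. Fatou's lemma gives $\liminf_N N^{-1}\sum_{n\le N}\mathbb P(A_n)\ge3/4$.

If $f$ is not forward invertible either, apply the same argument to $G_{-n,0}^{-1}$. By stationarity, it gives the same bound for $B_n$ when $\delta$ is small. But $A_n$ and $B_n$ are disjoint, since $G_{0,n}$ is increasing. This is a contradiction.

ii) Let $f$ and $g$ be equivalent and forward invertible, with innovations $x_t$ and $y_t$ written as functions of $V_{\le t}$. Both $f(x_0,\cdot)$ and $g(y_0,\cdot)$ are the conditional quantile function of $V_1$ given $V_{\le0}$, so they agree almost surely. From $f(x_0,x_1)=V_1=g(y_0,y_1)$ we get $x_1=y_1$. By stationarity $x_0=y_0$, and continuity gives $f=g$.

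If both maps are backward invertible, apply this to $f^*$ and $g^*$, which are forward invertible. ∎

### B.2. Proof of Proposition 2: Classification

**Necessity.** We go through the cases of Lemmas 5 and 6.

*Case 1: $J=\mathbb R$.* Integrability of $q$ forces $\ell''<0$. Since $u>0$ on $\mathbb R$, an affine change of $z$ makes $u$ proportional to $1$, $e^{-z/2}$ or $\cosh(z/2)$.

*(1a) $u$ is constant.* Then $q$ is normal, and (A.5) gives $r'=\tilde r'=\theta$, a non-zero constant. By (A.4), $\log p$ and $\log\tilde p$ are polynomials of degree at most two with the same quadratic coefficient, a positive multiple of $\theta^2-1$. Hence $|\theta|<1$, and $\xi_t$ and $\eta_t$ are normal with equal variance. The two arguments of $\phi$ in (A.3) have the same mean. Centering and scaling give line N and its reversal.

*(1b) $u\propto e^{-z/2}$.* Then $q\propto\exp(\alpha z-Ce^z)$ with $\alpha,C>0$. In (A.5) the variables separate:

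$$r'(\xi)e^{-r(\xi)-\xi}=\tilde r'(\eta)e^{-\tilde r(\eta)-\eta}.$$

Thus $e^{-r}=e_2+e_3e^\xi$ and $e^{-\tilde r}=e_1+e_3e^\eta$. Positivity on $\mathbb R$ gives $e_3>0$ and $e_1,e_2\ge0$.

Rename $e^\xi,e^\eta$ as $\xi,\eta$. By (A.4), their joint density is proportional to

$$(\xi\eta)^{\alpha-1}\exp\big(-C(e_1\xi+e_2\eta+e_3\xi\eta)\big).$$

If $e_2=0$, the marginal density of $\xi$ behaves like $1/\xi$ at zero. Hence $e_2>0$, and likewise $e_1>0$. Measuring $\xi$ in units of $e_2/e_3$ and $\eta$ in units of $e_1/e_3$ gives line K and its reversal, both multiplied by $1/e_3$.

*(1c) $u\propto\cosh(z/2)$.* Then $q\propto e^{\alpha z}(1+e^z)^{-\alpha-\beta}$ with $\alpha,\beta>0$. Again rename $e^\xi,e^\eta$ as $\xi,\eta$, and put $R=e^r$, $\tilde R=e^{\tilde r}$. Equation (A.5) becomes

$$\frac{R'(\xi)}{(\eta+R(\xi))^2}=\frac{\tilde R'(\eta)}{(\xi+\tilde R(\eta))^2}.$$

Integrating in $\xi$ for fixed $\eta$ shows that $R$ is a Möbius function. It is positive on $(0,\infty)$, so

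$$R(\xi)=\frac{e_0+e_1\xi}{e_2+e_3\xi},\qquad e_i\ge0,\quad e_1e_2\ne e_0e_3.$$

Comparing poles in $\xi$ gives $\tilde R(\eta)=(e_0+e_2\eta)/(e_1+e_3\eta)$. The joint density is proportional to

$$(\xi\eta)^{\alpha-1}(e_0+e_1\xi+e_2\eta+e_3\xi\eta)^{-\alpha-\beta},$$

and $p\propto\xi^{\alpha-1}(e_0+e_1\xi)^{-\beta}(e_2+e_3\xi)^{-\alpha}$.

Integrability of $p$ and $\tilde p$ forces $e_1,e_2>0$ and $e_0+e_3>0$. Inverting both variables exchanges $e_0$ with $e_3$, $e_1$ with $e_2$, and $\alpha$ with $\beta$. So we may assume $e_0>0$.

Measuring $\xi$ in units of $e_0/e_1$ and $\eta$ in units of $e_0/e_2$ gives line H and its reversal, with a common constant factor. Here $\delta=e_0e_3/(e_1e_2)\ne1$. If $\delta=0$, integrability requires $\alpha<\beta$.

*Case 2: $J=(0,\infty)$ and $\tilde r=r^{-1}$.*

*(2a) $\ell''\equiv0$.* After scaling, $q(z)=e^{-z}$. Then (A.4) reads

$$p(\xi)e^{\xi+r(\xi)}=\tilde p(\eta)e^{\eta+r^{-1}(\eta)},$$

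so both sides are constant. This is line E. The innovation $r^{-1}(\eta_t)$ of $g$ has density proportional to $|r'|e^{-\xi-r(\xi)}$.

Now assume that $\ell''$ has no zero. Putting $\eta=r(\xi')$ in (A.5) gives

$$r'(\xi)r'(\xi')\,\ell''\big(r(\xi')-r(\xi)\big)=\ell''(\xi-\xi'),\qquad \xi'<\xi.\tag{B.1}$$

The function $r$ is not affine, since otherwise $Z$ and $Z'$ would be proportional, contrary to Lemma 3b). If $u(0)\neq0$, letting $\xi'\uparrow\xi$ in (B.1) gives $r'^2\equiv1$. Hence $u(0)=0$. As $u>0$ on $(0,\infty)$, scaling makes $u$ proportional to $z$ or to $\sinh(z/2)$.

In both cases we meet the equation

$$\frac{M'(s)M'(s')}{(M(s)-M(s'))^2}=\frac1{(s-s')^2}.\tag{B.2}$$

Integrating it in $s$ for fixed $s'$ shows that $M$ is a Möbius function.

*(2b) $u\propto z$.* Then $q\propto z^{\alpha-1}e^{-\beta z}$ with $\alpha,\beta>0$, and (B.1) is (B.2) for $M=r$. A non-affine decreasing Möbius bijection between intervals unbounded above has its pole at the left endpoint of its domain. After shifting and scaling, $r(\xi)=1/\xi$ on $(0,\infty)$. By (A.4), the joint density is proportional to

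$$(\xi\eta-1)_+^{\alpha-1}e^{-\beta(\xi+\eta)}.$$

This gives line G and its reversal.

*(2c) $u\propto\sinh(z/2)$.* Then $e^{-Z}$ has a $\mathrm{Beta}(\alpha,\gamma)$ law for some $\alpha,\gamma>0$. Rename $e^{-\xi},e^{-\eta}$ as $\xi,\eta$, and put $M=e^{-r}$. Equation (B.1) becomes (B.2). So $M$ is a decreasing Möbius bijection between two intervals with left endpoint zero. Write

$$M(\xi)=\frac{e_0-e_1\xi}{e_2+e_3\xi}$$

with numerator and denominator positive on the domain. The joint density is proportional to

$$(\xi\eta)^{\alpha-1}(e_0-e_1\xi-e_2\eta-e_3\xi\eta)_+^{\gamma-1},$$

and $p\propto\xi^{\alpha-1}(e_0-e_1\xi)^{\alpha+\gamma-1}(e_2+e_3\xi)^{-\alpha}$.

If the range of $M$ were unbounded, then $e_2=0$, and $p$ would behave like $1/\xi$ at zero. The same argument applies to $M^{-1}$ and $\tilde p$. So both intervals are bounded, and we rescale them to $(0,1)$. Then $M(\xi)=(1-\xi)/(1+\delta\xi)$ with $\delta>-1$. This is line B with $\beta=\alpha+\gamma$, and its reversal.

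**Sufficiency.** Take logarithms in lines H, K and B. The two schemes of any line then have the forms $A_{t-1}+B_t$ and $C_{t-1}+D_t$, with i.i.d. pairs $(A_t,B_t)$ and $(C_t,D_t)$. We claim that

$$(B,A+Z)\overset d=(D+Z,C)\tag{B.3}$$

for a non-degenerate variable $Z$ independent of these pairs.

In the first five lines $(C,D)\overset d=(B,A)$, so (B.3) says that $(B,A+Z)$ is exchangeable. Let $\eta=A+Z$ in lines N and G, and $\eta=e^{A+Z}$ in lines H, K and B. Multiplying the density of $\xi$ by the conditional density of $\eta$ gives the following symmetric functions.

| Line | Choice of $Z$ | Density of $(\xi,\eta)$, up to a constant |
|---|---|---|
| N | $Z\sim N(0,1-\theta^2)$ | $\exp\big(-(\xi^2-2\theta\xi\eta+\eta^2)/(2-2\theta^2)\big)$ |
| H | $e^Z\sim$ beta prime$(\alpha,\beta)$ | $(\xi\eta)^{\alpha-1}(1+\xi+\eta+\delta\xi\eta)^{-\alpha-\beta}$ |
| K | $e^Z\sim\mathrm{Gamma}(\alpha,\text{rate }\beta)$ | $(\xi\eta)^{\alpha-1}e^{-\beta(\xi+\eta+\xi\eta)}$ |
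| B | $e^Z\sim\mathrm{Beta}(\alpha,\beta-\alpha)$ | $(\xi\eta)^{\alpha-1}(1-\xi-\eta-\delta\xi\eta)_+^{\beta-\alpha-1}$ |
| G | $Z\sim\mathrm{Gamma}(\alpha,\text{rate }\beta)$ | $(\xi\eta-1)_+^{\alpha-1}e^{-\beta(\xi+\eta)}$ |

In line E, take $Z$ standard exponential. Both sides of (B.3) then have density proportional to $e^{-\xi-\eta}$ on $\{\eta>r(\xi)\}$. Integrating this function in the two orders also shows that the second innovation density is integrable.

Let $\chi$ be the characteristic function of $Z$. In every case it has no real zero: it is an exponential, a power of $1-is/\beta$, or a product and quotient of gamma functions and exponentials. Let $\varphi$ and $\tilde\varphi$ be the characteristic functions of $(A,B)$ and $(C,D)$. Then (B.3) says that

$$\varphi(s,s')\chi(s)=\tilde\varphi(s,s')\chi(s').\tag{B.4}$$

The characteristic function of $n$ consecutive values of the first scheme is $\prod_{t=0}^n\varphi(s_{t+1},s_t)$, where $s_0=s_{n+1}=0$. Substituting (B.4), the factors involving $\chi$ telescope to one. So the schemes are equivalent.

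If they defined the same map, then $(C,D)\overset d=(A+k,B-k)$ for a constant $k$. By (B.4), $\chi(s)e^{-iks}$ would be constant near zero, and $Z$ would be degenerate. So the maps are distinct. ∎

### B.3. Proofs of Propositions 3 and 4

An additive scheme has full support exactly when the term containing the current innovation has range $\mathbb R$. For the backward invertible member of lines H, K, B and G, this term is, respectively,

$$\log\frac{1+\xi}{1+\delta\xi},\qquad-\log(1+\xi),\qquad\log\frac{1-\xi}{1+\delta\xi},\qquad\frac1\xi.$$

None of these has range $\mathbb R$. Both members of line E are negative.

In either part of Proposition 3, a second representation would give a pair that contains a positive map and whose backward invertible member has full support. Only line N remains. Its two copulas are Gaussian, with squared correlations $\theta^2/(1+\theta^2)$ and $1/(1+\theta^2)$. This proves Proposition 3.

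A process is reversible exactly when $f$ and $f^*$ are equivalent. Then either $f=f^*$, or $\{f,f^*\}$ is a pair from Proposition 2. In the first five lines, the partner is always the reversal.

In line E, the partner is the reversal exactly when $(C,D)\overset d=(B+k,A-k)$ for some $k$. Both pairs are supported on the curve $\{a=r(b)\}$, so this curve must be invariant under $(a,b)\mapsto(b+k,a-k)$. Conversely, such a reflection exchanges the two innovation laws, which are proportional to $e^{-a-b}|db|$ and $e^{-a-b}|da|$. This proves Proposition 4. ∎

### B.4. Proof of Proposition 5: Identification of MAGMAR(1,1)

Write $R_u(v)=\Psi(Q(\Psi^{-1}u,v))$, $f_x=f(x,\cdot)$ and $\gamma_{u,x}=R_u\circ f_x$. These are increasing homeomorphisms of $I$. Mark the objects of the second model with a bar.

By forward invertibility, both innovations at time $t$ are functions of $\tilde U_{\le t}$. Comparing conditional quantile functions as in Appendix B.1 shows that the two innovation sequences coincide. Call them $x_t$, put $s_t=(\tilde U_t,x_t)$, and let $\Sigma$ be the support of $s_t$ in $I^2$. The same comparison gives $\gamma_s=\bar\gamma_s$ on $\Sigma$. Hence

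$$\bar R_u^{-1}\circ R_u=\bar f_x\circ f_x^{-1}=:\psi_x\qquad\text{for }(u,x)\in\Sigma.\tag{B.5}$$

Since $x_{t+1}$ is independent of $s_t$, the set $\Sigma$ contains the curve $\Gamma_s=\{(\gamma_s(z),z):z\in I\}$ for each $s\in\Sigma$.

Suppose that $s'\mapsto\gamma_{s'}$ is constant along every $\Gamma_s$. Then $\gamma_{s_{t+1}}$ is a function of $\gamma_{s_t}$. So $\gamma_{s_0}$ is measurable with respect to the remote past of the innovations and is non-random. This makes $\tilde U_{t+1}=\gamma_{s_t}(x_{t+1})$ i.i.d., which is excluded.

Therefore, for some $s$ and $z$, the set $\{\gamma_{s'}(z):s'\in\Gamma_s\}$ is a non-degenerate interval $K$, and $K\times\{z\}\subset\Sigma$. The value $\gamma_{u,z}(z')$ is strictly monotone in $u$. Thus the curves $\Gamma_{(u,z)}$, $u\in K$, fill an open band in $\Sigma$ whose second projection is $I$.

By (B.5), $x\mapsto\psi_x$ is locally constant, and hence equal to a fixed $\psi$. Then $\bar f=\psi\circ f$. Both maps have uniform margins, so $\psi$ is the identity. We obtain $f=\bar f$ and $R=\bar R$.

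Finally, both $\Psi^{-1}$ and $\bar\Psi^{-1}$ are invariant distribution functions of the Markov kernel $u\mapsto R_u(w)$, with $w$ uniform. Their difference $D$ is continuous on $[0,1]$ and vanishes at both ends. Integration by parts gives

$$D(z)=-\int D(u)\,d_uR_u^{-1}(z).$$

The function $u\mapsto R_u^{-1}(z)$ is strictly monotone with total variation at most one. If $D\not\equiv0$, then $|D(z)|<\max|D|$ for every $z$, which is impossible. So $\Psi=\bar\Psi$, and hence $Q=\bar Q$. ∎

### B.5. Proof of Proposition 6: Consistency

The functions $F_{k,\theta}$ have uniform margins and are therefore equi-Lipschitz. The ergodic theorem, together with uniform convergence of the marginal empirical distribution function, gives $\|\hat F_k-F_{k,\theta_0}\|_\infty\to0$ almost surely for each $k$. Pointwise continuity of $f_\theta$ makes $\theta\mapsto F_{k,\theta}$ continuous in the supremum norm.

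The criterion thus converges uniformly on $\Theta$ to the continuous function

$$\sum_k2^{-k}\|F_{k,\theta_0}-F_{k,\theta}\|_\infty.$$

By Proposition 3, this function vanishes only at $\theta_0$. Compactness of $\Theta$ completes the proof. ∎
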